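\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\var}{\mathrm{var}}
\allowdisplaybreaks

\begin{document}

\title{Linearly Coded Status Updates in an Energy Harvesting Erasure Channel with Feedback: Age Bounds for Every Battery Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study status updates of $k$ symbols sent over an erasure channel with feedback. The transmitter harvests a unit of energy with probability $p$ in each slot and has a battery of size $B$. Symbols are erased with probability $\delta$, and $q=p(1-\delta)$. We bound the average age of information (AoI) of all causal linear policies. These may drop, interleave and mix updates, but their decisions do not depend on the update contents. For every $k$, $p$, $\delta$ and finite $B$, we show that sampling when the battery is full and then transmitting greedily is within $15/q$ slots of the minimum AoI. For fixed $p<1$ and $\delta$, and $k\to\infty$, we determine the minimum AoI up to $o(1)$ slots whenever $B$ stays a constant factor away from the critical size $(1-p)k/(1-\delta)$. This includes the infinite battery model of Baknina and Ulukus. In that model, their rateless save-and-transmit scheme, which starts each cycle with an empty battery, exceeds the minimum by at least a constant times $\sqrt{k}$.
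\end{abstract}

\section{Introduction}
We study a sensor that lives on harvested energy and reports to a monitor through an erasure channel. Each status update has $k$ symbols, and each transmitted symbol costs one unit of energy. The sensor can spend energy as it arrives, which stretches an update over a long time, or store it and send the update in a burst. We ask for the least average age of information (AoI) that it can reach with a given battery.

The two options are known as best-effort and save-and-transmit. They were introduced in \cite{ozel}, where both achieve the capacity of the energy harvesting Gaussian channel. For throughput with a finite battery, a simple policy is known to be within a constant of the optimum for every battery size \cite{shaviv}. We look for a guarantee of this kind for the AoI.

Single-packet updates under energy harvesting are treated in \cite{lazy,wu}, and with erasures in \cite{feng1,arafa}. Updates of $k$ symbols without an energy constraint are treated in \cite{yates,najm,feng2,javani}. In particular, \cite{feng2,javani} use feedback to drop an update that is progressing slowly.

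Two papers are closest to this one. Baknina and Ulukus \cite{baknina} introduce the model with $k$-symbol updates, energy arrival probability $p$, erasure probability $\delta$ and an infinite battery. They compute the AoI of best-effort and save-and-transmit with maximum distance separable (MDS) and rateless codes. Rateless save-and-transmit is the best of the four in their numerical results, and no lower bound is given. Banerjee and Ulukus \cite{banerjee} take a unit battery and send one update at a time, with dropping. With $q=p(1-\delta)$, they prove the lower bound $(k+0.11)/q$ and achieve $(3k-1)/(2q)$. The ratio of these two tends to $3/2$.

Our results hold for causal linear policies with feedback, whose decisions do not depend on the update contents. Theorem~\ref{thm:gap} gives their minimum AoI $\Delta^*(B)$ to within $15/q$ for all parameters. Theorem~\ref{thm:value} shows that a battery of size $B$ never lowers the AoI by more than $B/p$. Theorem~\ref{thm:exact} shows that for fixed $p<1$, $\delta$ and $\gamma\in(0,1)$, as $k\to\infty$,
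\begin{align}
\Delta^*(B)=
\begin{cases}
\dfrac{3k+1-q}{2q}-\dfrac{B}{p}-m(q)+o(1), & B\le(1-\gamma)\bar B,\\[3mm]
\dfrac{k}{2q}+\dfrac{k}{1-\delta}-m(1-\delta)+o(1), & B\ge(1+\gamma)\bar B.
\end{cases} \label{main}
\end{align}
Here $\bar B=(1-p)k/(1-\delta)$, and $m(\cdot)$ is the expected maximum of the random walk in (\ref{mdef}). The two regimes use different policies. With a small battery, the transmitter keeps the battery full until an update has had a good start, and only then spends it. With a large battery, it uses the spare capacity to sample almost periodically. Between the regimes we obtain the bound of Theorem~\ref{thm:gap}, but not the exact constant.

The proofs borrow several known ideas. We label coded symbols by Gaussian elimination, as with the ``seen'' packets of \cite{sundararajan}. We price each update separately, as in the analysis of the Gittins index \cite{weber}, and use an exponential martingale in the manner of \cite{kingman}. Our rule for dropping updates is the cumulative sum rule of \cite{page}.

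\section{System Model}\label{sec:model}
Slot $t$ is the interval $(t-1,t]$. At its start, $E_t$ units of energy arrive, where the $E_t$ are i.i.d.\ Bernoulli($p$) and $0<p\le1$. The transmitter then sends $A_t\in\{0,1\}$ symbols. The stored energy obeys
\begin{align}
A_t\le \beta_{t-1}+E_t,\qquad \beta_t=\min\{B,\beta_{t-1}+E_t-A_t\},\qquad \beta_0=0,
\end{align}
where $B\in\{0,1,\ldots\}\cup\{\infty\}$. Each symbol is erased independently with probability $\delta<1$, and the transmitter learns the outcome at the end of the slot. The setting of \cite{baknina} is $B=\infty$, and its best-effort schemes need only $B=0$. We write
\begin{align}
s=1-\delta,\qquad q=ps,\qquad \mu=\frac{k}{s},\qquad \ell=\frac{k}{q},\qquad \bar B=(1-p)\mu .
\end{align}
An update needs $\mu$ transmissions on average, and their energy takes $\ell$ slots to harvest.

A new update $w_t\in\mathbb{F}^k$ is available at each integer time $t$, where $\mathbb{F}$ is any field. Under a \emph{causal linear policy}, the symbol sent in slot $t$ is a linear combination of the coordinates of $w_0,\ldots,w_{t-1}$. The decision to transmit and the coefficients may depend on $E_1,\ldots,E_t$, on past erasures and on private randomness. They may not depend on the contents of the updates, so timing carries no data, as in \cite{baknina,banerjee}. The receiver knows the coefficients. Let $u(t)$ be the largest $j$ such that $w_j$ is determined by the symbols received by time $t$, or zero if there is none. Then
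\begin{align}
\Delta^*(B)=\inf\ \limsup_{T\to\infty}\frac1T\,\E\int_0^T\big(t-u(t)\big)\,dt,
\end{align}
where the infimum is over causal linear policies. The policies that we construct repeat each uncoded symbol until it is received.

For the lower bounds, we first remove the coding. Let $V$ be the span of the coefficient vectors received so far, and let $U_j$ be the coordinate space of $w_0,\ldots,w_j$, with $U_{-1}=\{0\}$. A transmitted vector $v\notin V$ gets as its \emph{label} the least $j$ with $v\in V+U_j$. A vector in $V$ gets no label. The label is fixed before the erasure outcome. Receiving $v\notin V$ raises $\dim(V\cap U_j)$ by one exactly when $v\in V+U_j$. Hence the number of received symbols with label $j$ is
\begin{align}
\dim(V\cap U_j)-\dim(V\cap U_{j-1}).
\end{align}
This number never exceeds $k$, and it equals $k$ whenever $w_j$ is decodable.

The transmissions with a common label form an \emph{attempt}. An attempt starts at the beginning of its first slot, which is no earlier than its label. It is \emph{completed} when $k$ of its symbols have been received, after which its label is not used again. We regard each completed attempt as an update sampled at its start and delivered at its completion. This can only lower the age, and we use this lowered age when we work with attempts.

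Fix a horizon $T$. An attempt that is not completed by time $T$ is \emph{abandoned}. If $J$ denotes the number of received symbols of an attempt, the energy constraint gives
\begin{align}
\E\sum_{\text{attempts}}J\le qT. \label{budget}
\end{align}
Call a completed attempt \emph{useful} if it lowers the age when it is completed. Let the useful attempts have start times $S_1<\cdots<S_I$ and completion times $T_1<\cdots<T_I$. Put $S_0=T_0=0$, $Y_i=S_i-S_{i-1}$ and $D_i=T_i-S_i$. The area under the age is
\begin{align}
\sum_{i=1}^I\Big(\frac{Y_i^2}{2}+Y_iD_i\Big)+\frac{(T-S_I)^2}{2}. \label{area}
\end{align}
Since $T=\sum_iY_i+(T-S_I)$, for every $H>0$ this area is at least
\begin{align}
HT-\sum_{i=1}^IR_i-\frac{H^2}{2},\qquad\text{where}\quad R_i=Y_i(H-D_i)-\frac{Y_i^2}{2}\le\frac{(H-D_i)_+^2}{2}. \label{reward}
\end{align}

\section{AoI Under an Arbitrary Battery Size}

\subsection{Full-Charge Policy}\label{sec:fc}
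Let $B<\infty$. The transmitter waits until the battery is full and takes a sample. It then transmits \emph{greedily}, that is, in every slot in which it has energy, until the update is delivered. Then it repeats. This policy does not need to know $p$ or $\delta$. With the ideal rateless code of \cite{baknina}, it needs only one acknowledgment per update.

Let $N$ be the number of transmissions needed for $k$ receptions. Let $\alpha(n)$ be the time of the $n$th energy arrival after the sample, with $\alpha(n)=0$ for $n\le0$. After $t$ slots, a greedy transmitter has sent the smaller of $t$ and $B$ plus the number of arrivals. The mean delay is therefore
\begin{align}
d(B)=\E\max\{N,\alpha(N-B)\}.
\end{align}
No energy overflows, so the next sample is taken at time $\alpha(N)$. This time is negative binomial, with mean $\ell$ and variance $k(1-q)/q^2$. Each delay is independent of the length of the preceding cycle. By (\ref{area}) and the renewal reward theorem, the AoI is
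\begin{align}
\Delta_{FC}(B)=\frac{k+1-q}{2q}+d(B). \label{fc}
\end{align}
We extend (\ref{fc}) to $B=\infty$ by $d(\infty)=\lim_Bd(B)=\mu$. A large battery can imitate a smaller one, so $\Delta^*(B)\le\Delta_{FC}(B)$ also for $B=\infty$.

\subsection{General Policies}
We now bound the expected reward (\ref{reward}) of one attempt by a multiple of $\E J$. The difficulty is that a policy can abandon attempts that meet bad erasures or bad energy arrivals.

Let $B<\infty$. Condition on the history up to the decision that starts the attempt, and count time from its start. Give the attempt a private virtual battery. Its available energy starts at $a=B+1$ and evolves as
\begin{align}
a'=\min\{B+1,\ a-x+E\},
\end{align}
where $x$ indicates a transmission of this attempt and $E$ is the arrival of the next slot. By induction, $a$ is at least the energy that is really available. Let $h=B+1-a\ge0$.

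Let $D_{j,a}$ be the time that greedy transmission needs for $j$ more receptions from the virtual state $a$. Its $n$th transmission is in slot $\max\{n,1+\alpha(n-a)\}$, where arrivals are counted from the second slot. No policy makes its $n$th transmission earlier. Put
\begin{align}
H=\ell+\E D_{k,B+1},\qquad \lambda=\frac{\ell}{2q},\qquad G(t,j,a)=\tfrac12\,\E\,(H-t-D_{j,a})_+^2 .
\end{align}
The variable $D_{k,B+1}$ is the full-charge delay with the first interarrival time replaced by one. Hence
\begin{align}
\ell+d(B)-\frac1p\le H\le2\ell. \label{Hrange}
\end{align}
The variance of a maximum of two variables is at most the sum of their variances. Both $\var(N)$ and $\var(\alpha(N-B-1))$ are at most $\var(\alpha(N))\le k/q^2=2\lambda$. Since $\ell^2/2=\lambda k$,
\begin{align}
G_0:=G(0,k,B+1)\le\frac{\ell^2+\var(D_{k,B+1})}{2}\le\lambda(k+2). \label{G0}
\end{align}

Follow the attempt until its completion or the horizon. Let $\C$ be the event that it is completed, and let $D$ be its delay on $\C$. Greedy transmission is fastest, so $G$ is a supermartingale along the attempt. Let $M$ be its martingale part, started at zero. On $\C$,
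\begin{align}
\tfrac12(H-D)_+^2\le G_0+M. \label{doob}
\end{align}

In each slot, reveal first the reception indicator $\xi$ and then $E$. If $x=1$, the first step adds $g_1(\xi-s)$ to $M$. If $h+x\ge1$, the second step adds $g_2(E-p)$. Otherwise these steps add nothing. Here $g_1$ is the gain in $G$ from one more reception, averaged over $E$, and $g_2$ is the gain from one more unit of energy. One reception saves a mean of $1/s$ greedy transmissions, each taking at most $1/p$ slots on average. One unit of energy saves at most one interarrival time. The function $y\mapsto(H-y)_+^2/2$ is nonincreasing and $H$-Lipschitz for $y\ge0$. Thus
\begin{align}
0\le g_1\le H/q\le4\lambda,\qquad 0\le g_2\le H/p\le4\lambda s .
\end{align}

Now consider $X=-M-\lambda J+\lambda sh/2$, which starts at zero. A transmission raises $h$ by one, and an arrival in the second step lowers it by one. When the two steps occur, they change $X$ by
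\begin{align}
-(g_1+\lambda)(\xi-s)-\frac{\lambda s}{2}
\qquad\text{and}\qquad
-\Big(g_2+\frac{\lambda s}{2}\Big)(E-p)-\frac{\lambda sp}{2}.
\end{align}
For $y\ge0$ we have $\E e^{-y(\xi-s)}\le e^{s(e^{-y}-1+y)}\le e^{sy^2/2}$, and likewise for $E$ with $p$ in place of $s$. The two coefficients above are at most $5\lambda$ and $5\lambda s$. It follows that $e^{X/(25\lambda)}$ is a supermartingale. Using $y\le e^y-1$ at the end of the attempt,
\begin{align}
\E[X\one_{\C^c}]\le25\lambda\big(1-\Prob(\C^c)\big)=25\lambda\,\Prob(\C).
\end{align}
Since $\E M=0$ and $h\ge0$, this gives
\begin{align}
\E[M\one_{\C}]=-\E[M\one_{\C^c}]\le25\lambda\,\Prob(\C)+\lambda\,\E[J\one_{\C^c}].
\end{align}
We combine this with (\ref{G0}) and (\ref{doob}), and use $J=k$ on $\C$:
\begin{align}
\E\big[\tfrac12(H-D)_+^2\one_{\C}\big]\le\lambda\Big(1+\frac{27}{k}\Big)\E J .
\end{align}

Finally, sum over the attempts. By (\ref{budget}), (\ref{reward}) and (\ref{Hrange}), the expected average age on $[0,T]$ is at least
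\begin{align}
H-q\lambda\Big(1+\frac{27}{k}\Big)-\frac{H^2}{2T}\ \ge\ \frac{\ell}{2}+d(B)-\frac{29}{2q}-\frac{2\ell^2}{T}.
\end{align}
On $[0,T]$ an infinite battery acts as one of size $T$, and $d(T)\ge d(\infty)$. So the last expression is also a lower bound for $B=\infty$. We have proved the following.

\begin{theorem}\label{thm:gap}
For all $k\ge1$, $0<p\le1$, $0\le\delta<1$ and $0\le B\le\infty$, the minimum AoI over causal linear policies satisfies
\begin{align}
\Delta_{FC}(B)-\frac{15}{q}\le\Delta^*(B)\le\Delta_{FC}(B).
\end{align}
\end{theorem}

In \cite{banerjee}, an arrival passes through the unit battery before it is used, so that model lies between our $B=0$ and $B=1$. Its age is counted at slot boundaries, which subtracts $1/2$. Since $d(1)\ge\ell-1/p$, Theorem~\ref{thm:gap} puts the value $(3k-1)/(2q)$ achieved there within $16/q$ of the optimum. Its approximation factor is thus $1+O(1/k)$. The lower bound of \cite{banerjee} remains the better one for small $k$.

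\subsection{Comparison with Best-Effort Policies}
Take any policy $\pi$ with $B<\infty$. Start its battery full, and let it send a dummy symbol whenever a unit would overflow. It can still make all its original transmissions. The number of its transmissions by any time now exceeds the number of arrivals by at least $0$ and at most $B$.

We build a policy $\pi_0$ with no battery. It simulates $\pi$ and sends the $n$th symbol of $\pi$ at the $n$th energy arrival. It feeds the erasure outcome back into the simulation. This is causal, because $\pi$ chooses its $n$th symbol no later than the $n$th arrival, and uses only the first $n-1$ outcomes to do so.

For $y\ge0$, let $\tau(y)$ be the first time at which $u(t)>y$. The area under the age on $[0,T]$ is $\int_0^T(\min\{T,\tau(y)\}-y)\,dy$. Everything that $\pi$ has sent by the stopping time $\tau(y)$ is sent by $\pi_0$ within $B$ further arrivals. These take $B/p$ slots on average. So the expected area of $\pi_0$ exceeds that of $\pi$ by at most $TB/p$, and we obtain the following.

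\begin{theorem}\label{thm:value}
For causal linear policies, all $k$, $p$, $\delta$ and all finite $B$, we have $\Delta^*(B)\ge\Delta^*(0)-B/p$.
\end{theorem}

\section{AoI Under Small and Large Batteries}
In this section $p<1$, $\delta$ and $\gamma\in(0,1)$ are fixed, $k\to\infty$, and $\kappa=k^{2/3}$. We describe the channel by independent \emph{trials} with success probability $r$. For a small battery, a trial is a slot of best-effort transmission and $r=q$. For a large battery, a trial is a transmission and $r=s$. Let $J_n$ be the number of successes in $n$ trials, and define
\begin{align}
Z_n=n-\Big(\frac1r+\frac1{2q}\Big)J_n,\qquad m(r)=\E\sup_{n\ge0}Z_n=\sum_{n\ge1}\frac{\E (Z_n)_+}{n}. \label{mdef}
\end{align}
The walk has bounded steps and negative drift, so $m(r)$ is finite. The series is Spitzer's formula \cite{spitzer}.

Both policies below work in cycles and use the same restart rule. Fix $n_0<k$. During the first $n_0$ trials of a cycle, the transmitter replaces its update by a fresh one whenever $Z_n$ reaches a new maximum. Afterwards it keeps the update until delivery. Let $\omega\le n_0$ be the number of trials before the final sample, and let $N^*$ be the index of the $(J_\omega+k)$th success. By Wald's identity,
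\begin{align}
\E N^*=\frac{k+\E J_\omega}{r},\qquad\text{and}\qquad \E Z_\omega=\E\max_{n\le n_0}Z_n\to m(r)\ \text{ as } n_0\to\infty. \label{cusum}
\end{align}

Suppose that the cycles have mean length $L=\Theta(k)$ and mean square deviation $v=O(k)$ from $L$. Suppose also that the delay $D$ has variance $O(k)$ and is independent of earlier cycles. Each $Y_i$ differs from the length of the preceding cycle by at most $n_0$. So (\ref{area}) gives the AoI
\begin{align}
\frac L2+\frac{v}{2L}+\E D+O(k^{-1/2}). \label{cycle}
\end{align}

\subsection{Hold-and-Spend Policy}
Let $B\le(1-\gamma)\bar B$. A cycle starts with a full battery. For $n_0$ slots the transmitter sends only when energy arrives, so the battery stays full, and it applies the restart rule. It then transmits greedily until delivery, and waits until the battery is full again.

No energy overflows, so the cycle ends when the energy of all its transmissions has been harvested. Its length is therefore distributed as $N^*$ with $r=q$. Thus $L=(k+\E J_\omega)/q$ and $v=k(1-q)/q^2+O(1)$.

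If the greedy phase has $N'$ transmissions, the final wait lasts $\alpha(N')-\max\{N',\alpha(N'-B)\}$ slots. The variable $\alpha(N'-B)-N'$ has mean $(\bar B-B)/p+O(1)$, which is of order $k$. It is negative only with exponentially small probability. So the mean wait is $B/p+o(1)$, and $\E D=L-\E\omega-B/p+o(1)$. By (\ref{cycle}), the AoI is
\begin{align}
\frac{3L}{2}-\E\omega-\frac Bp+\frac{1-q}{2q}+o(1)=\frac{3k+1-q}{2q}-\frac Bp-\E Z_\omega+o(1). \label{upsmall}
\end{align}

\subsection{Nearly Periodic Policy}
Let $B\ge(1+\gamma)\bar B$. In each cycle the transmitter sends in consecutive slots, with the restart rule, until delivery. It is then silent. Put $L=\E N^*/p$ with $r=s$, and $b=\lfloor(1+\gamma/2)\bar B\rfloor$.

Cycles are grouped into rounds of $\nu$ cycles, where $\nu$ is fixed. Each round starts with the battery at level $b$. If cycle $j<\nu$ starts at level $b+e_j$, its length is set to $\lfloor L-e_j/(p\sqrt\nu)\rfloor$. The last cycle ends when the battery has recharged to $b$ after the delivery.

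A round is aborted if, within a cycle, the running count of arrivals or of receptions departs from its mean by more than $\kappa$. The transmitter then returns to level $b$ by idling or by sending dummy symbols. Without an abort, $e_j=O(\kappa)$ and every cycle lasts $\ell+O(\kappa)$ slots. Each burst lasts $\mu+O(\kappa)$ slots and lowers the battery by $\bar B+O(\kappa)$. For large $k$ the bursts therefore fit in their cycles, and the battery neither empties nor overflows. An abort has probability $e^{-\Omega(k^{1/3})}$ by Hoeffding's inequality, while the moments of the round length are polynomial in $k$. So aborts change the expectations below by $o(1)$.

A round spends exactly the energy that it harvests, so its mean length is $\nu L$ by Wald's identity. The difference $e_{j+1}-(1-\nu^{-1/2})e_j$ has conditional mean $O(1)$ and conditional variance $O(k)$. Hence $\E e_j^2=O(k\sqrt\nu)$, where the constant does not depend on $\nu$ once $k$ is large. The mean square deviation of the cycle length from $L$ is then $O(k/\sqrt\nu)$ for $j<\nu$, and $O(k\sqrt\nu)$ for $j=\nu$. Averaging over the round gives $v=O(k/\sqrt\nu)$. Since $D=N^*-\omega$, (\ref{cusum}) and (\ref{cycle}) give the AoI
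\begin{align}
\Big(1+\frac1{2p}\Big)\E N^*-\E\omega+O(\nu^{-1/2})+o(1)=\frac\ell2+\mu-\E Z_\omega+O(\nu^{-1/2})+o(1). \label{uplarge}
\end{align}
Taking $n_0$ and $\nu$ arbitrarily large in (\ref{upsmall}) and (\ref{uplarge}) proves the upper bounds in (\ref{main}).

\subsection{General Policies}
By Theorem~\ref{thm:value} and $\Delta^*(B)\ge\Delta^*(\infty)$, it is enough to prove the lower bounds for $B=0$ and $B=\infty$. For $B=\infty$, the trials of an attempt are its transmissions. For $B=0$, we give each slot the label that the policy would use if energy arrived in it, and the trials of an attempt are the slots with its label. The reduction of Section~\ref{sec:model} still applies. In both cases a trial succeeds with probability $r$, independently of the past and of its label.

For an attempt, let $n$ be its number of trials by the horizon, and let $\varepsilon=n-J/r$. Extend its trials by fresh independent ones, and let $N$ be the index of the $k$th success. On $\C$ we have $\varepsilon=N-k/r$. Call the attempt \emph{typical} if $|j-J_j/r|\le\kappa$ for all $j\le N$. By Hoeffding's inequality, an attempt is atypical with probability $e^{-\Omega(k^{1/3})}$. Hence
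\begin{align}
\E\big[(k+N)^2\one_{\text{atypical}}\big]=o(1). \label{atyp}
\end{align}

We use (\ref{reward}) with the parameters
\begin{align}
(H,K,\theta)=
\begin{cases}
(\ell+\mu,\ \ell^2/2,\ 0), & B=\infty,\\
(2\ell-2\kappa,\ \ell^2/2-2\kappa\ell,\ 1), & B=0.
\end{cases}
\end{align}
Fix a small $\eta>0$. We will assign to each attempt a number $z$, known at its start and with $|z|\le3\kappa$, such that for large $k$, on every sample path,
\begin{align}
\sum_{i=1}^IR_i\le\sum_{\text{completed}}\Big[K-(\ell+z)\varepsilon-\frac{\theta\varepsilon^2}{2}\Big]
+\eta\ell\sum_{\text{abandoned}}n+c\sum_{\text{atypical}}(k+N)^2+ck^2. \label{path}
\end{align}
Here $c$ depends only on $p$ and $\delta$. The bracket of a typical attempt is $(1+o(1))\ell^2/2$, so completed attempts that are not useful may be included in the first sum. Since $R_i\le H^2/2$, the last two terms cover all boundary terms below and all terms that involve an atypical attempt. We may therefore assume that the attempts involved are typical. We write $x_i=D_i-N_i\ge0$, and $[y]$ for the point of $[-\kappa,\kappa]$ nearest to $y$.

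\emph{Proof of (\ref{path}) for $B=\infty$.} Let $z=[y-\ell]$, where $y$ is the age at the start of the attempt. With $f(y)=y^2/2+y\varepsilon_i$, we can write
\begin{align}
R_i=K-\ell\varepsilon_i-f(Y_i-\ell)-Y_ix_i .
\end{align}
Put $g=(\ell-\mu)/2$, which is of order $k$ because $p<1$. Let $\chi_i$ be the indicator of $D_i>\ell-g$. We claim that
\begin{align}
f(Y_i-\ell)+Y_ix_i\ge z_i\varepsilon_i+2\kappa^2(\chi_i-\chi_{i-1}). \label{claim}
\end{align}
If $Y_i\le\ell-g$, the left side is at least $g^2/2-g\kappa\ge3\kappa^2$, which suffices. Now let $Y_i>\ell-g$. Then $Y_ix_i\ge2\kappa^2\chi_i$, because $\chi_i=1$ forces $x_i>g-\kappa$. Two cases remain.
\begin{itemize}
\item If $\chi_{i-1}=1$, then $f\ge-\kappa^2/2\ge z_i\varepsilon_i-2\kappa^2$.
\item If $\chi_{i-1}=0$, then $D_{i-1}<Y_i$, so the age at time $S_i$ is $Y_i$. The function $f$ is convex with its minimum in $[-\kappa,\kappa]$. Hence $f(Y_i-\ell)\ge f(z_i)\ge z_i\varepsilon_i$.
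\end{itemize}
This proves (\ref{claim}). The $\chi_i$ telescope, and (\ref{path}) follows.

\emph{Proof of (\ref{path}) for $B=0$.} Here we use $2R_i=(H-D_i)^2-(Y_i+D_i-H)^2$. For $i\ge2$, the interval $(S_{i-1},T_i]$ contains all trials of the useful attempts $i-1$ and $i$. Thus $Y_i+D_i-H\ge\varepsilon_{i-1}+\varepsilon_i+2\kappa\ge0$. It follows that
\begin{align}
R_i&\le\frac{(H-N_i)^2-(\varepsilon_{i-1}+\varepsilon_i+2\kappa)^2}{2}-\frac\ell3\min\Big\{x_i,\frac\ell2\Big\}\nonumber\\
&=K-(\ell+2\kappa+\varepsilon_{i-1})\varepsilon_i-\frac{\varepsilon_i^2}{2}+\psi_i-\psi_{i-1}-\frac\ell3\min\Big\{x_i,\frac\ell2\Big\}, \label{zero}
\end{align}
where $\psi_i=\varepsilon_i^2/2+2\kappa\varepsilon_i$. For $D_i\le H$ the inequality uses $(H-D_i)^2\le(H-N_i)^2-(H-N_i)x_i$. For $D_i>H$ it holds because $R_i\le0$ and the right side is positive.

The $\psi_i$ telescope. It remains to replace $\varepsilon_{i-1}$ by a quantity known at time $S_i$. When an attempt starts, consider the most recently started attempt that already has at least $\ell/2$ trials, and call it the \emph{reference}. Let $z'=[n'-\ell]$, where $n'$ is its number of trials so far. Let $z'=0$ if there is no reference. Set $z=2\kappa+z'$.

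Replacing $\varepsilon_{i-1}\varepsilon_i$ by $z_i'\varepsilon_i$ in (\ref{zero}) causes an error of at most $\kappa|z_i'-\varepsilon_{i-1}|\le2\kappa^2$. If $x_i\ge\ell/4$, the last term of (\ref{zero}) covers it. Now let $x_i<\ell/4$. Attempt $i-1$ has at most $x_i$ trials after $S_i$, so it has at least $\ell/2$ before $S_i$. Two cases remain.
\begin{itemize}
\item If attempt $i-1$ is the reference, then $|z_i'-\varepsilon_{i-1}|\le x_i$. The last term of (\ref{zero}) again covers the error.
\item Otherwise the reference starts strictly between $S_{i-1}$ and $S_i$. It is therefore not useful, and it occurs in this case for only one $i$. It has at least $\ell/2$ trials. Whether it is completed or abandoned, its own term in (\ref{path}) is of order $k^2$ and covers the error.
\end{itemize}
This proves (\ref{path}).

\emph{Taking expectations.} Condition on the start of an attempt, and put $\sigma^2=k(1-r)/r^2$. Wald's identities give $\E\varepsilon=0$ and $\E\varepsilon^2=(\sigma^2/k)\,\E J\ge\sigma^2\Prob(\C)$. Together with (\ref{atyp}), they bound the expected contribution of the attempt to (\ref{path}) by
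\begin{align}
\Big(K-\frac{\theta\sigma^2}{2}\Big)\Prob(\C)+\E\Big[\Big((\ell+z)\varepsilon+\frac{\theta\varepsilon^2}{2}+\eta\ell n\Big)\one_{\C^c}\Big]+o(1). \label{wald}
\end{align}
For a typical attempt $|\varepsilon|\le\min\{\kappa,n/r\}$, so $z\varepsilon+\varepsilon^2/2\le4\kappa n/r\le\eta\ell n$. Up to $o(1)$, the expectation in (\ref{wald}) is therefore at most
\begin{align}
\ell\,\E[Z^\eta_n\one_{\C^c}]+(1-\eta)\frac{\ell}{2q}\,\E[J\one_{\C^c}],
\qquad\text{where}\quad Z^\eta_j=(1+2\eta)j-\Big(\frac1r+\frac{1-\eta}{2q}\Big)J_j .
\end{align}
Let $m_\eta=\E\sup_{j\ge0}Z^\eta_j$. For small $\eta$ the drift is negative, and $m_\eta\to m(r)$ as $\eta\to0$ by dominated convergence. The supremum is always nonnegative. On $\C^c$ it is at least $Z^\eta_n$ plus the supremum of the fresh continuation. Hence $m_\eta\ge\E[Z^\eta_n\one_{\C^c}]+m_\eta\Prob(\C^c)$, that is,
\begin{align}
\E[Z^\eta_n\one_{\C^c}]\le m_\eta\,\Prob(\C).
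\end{align}

Put $\Lambda=(K-\theta\sigma^2/2+\ell m_\eta)/k$. Then $\Lambda=(1+o(1))\ell/(2q)$, which exceeds $(1-\eta)\ell/(2q)$ for large $k$. So (\ref{wald}) is at most $\Lambda\,\E J+o(1)$, uniformly over policies and horizons. There are at most $T$ attempts. By (\ref{budget}) and (\ref{reward}), the AoI is at least
\begin{align}
H-q\Lambda-o(1)=H-\frac K\ell+\frac{\theta\sigma^2}{2\ell}-m_\eta-o(1).
\end{align}
The first three terms sum to $\ell/2+\mu$ for $B=\infty$, and to $(3k+1-q)/(2q)$ for $B=0$. Letting $\eta\to0$ completes the proof of the following.

\begin{theorem}\label{thm:exact}
Fix $0<p<1$, $0\le\delta<1$ and $0<\gamma<1$, and let $k\to\infty$. The minimum AoI over causal linear policies satisfies, uniformly in each range of $B$,
\begin{align}
\Delta^*(B)&=\frac{3k+1-q}{2q}-\frac Bp-m(q)+o(1), && 0\le B\le(1-\gamma)\bar B,\\
\Delta^*(B)&=\frac{k}{2q}+\frac{k}{s}-m(s)+o(1), && (1+\gamma)\bar B\le B\le\infty .
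\end{align}
\end{theorem}

The failures before the first success already give $m(q)\ge(1-q)/q$. So the order $1/q$ of the gap in Theorem~\ref{thm:gap} cannot be improved, although we have not optimized the constant $15$.

\section{Numerical Results}
We now evaluate the theorems and compare them with the schemes of \cite{baknina}. Throughout, $p<1$ and $\delta$ are fixed and $k\to\infty$. The numbers come from the formulas, not from simulation.

By Theorem~\ref{thm:gap}, every best-effort scheme has AoI at least $3k/(2q)-O(1)$. This is asymptotically $3/(1+2p)$ times $\Delta^*(\infty)$.

Rateless save-and-transmit, as analyzed in \cite{baknina}, starts each cycle with an empty battery, waits a fixed number $w$ of slots, and then samples. Let $N$ be as in Section~\ref{sec:fc}, count arrivals from the start of the cycle, and put $W=\alpha(N)-N$. The delivery comes no earlier than $N+\max\{w,W\}$ slots into the cycle. By (\ref{area}), the AoI is at least
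\begin{align}
\frac32\big(\mu+\E\max\{w,W\}\big)-w=\frac\ell2+\mu+\E\Big[\frac{(w-W)_+}{2}+(W-w)_+\Big].
\end{align}
The variable $W$ is a sum of $k$ i.i.d.\ terms and has variance $k(1-p)(1-p\delta)/q^2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By the central limit theorem, the minimum of the last expectation over $w$ is asymptotically $\frac32\phi(\Phi^{-1}(2/3))\approx0.545$ standard deviations of $W$. So for large $k$ and every $w$, this scheme exceeds $\Delta^*(\infty)$ by at least
\begin{align}
\frac{0.54}{q}\sqrt{k(1-p)(1-p\delta)} .
\end{align}

Theorem~\ref{thm:gap} also describes the transition at the critical battery size. Let $\varsigma^2=k(1-p)\big(q+\delta(1-p)\big)/q^2$, and let $B=\lfloor\bar B+xp\varsigma\rfloor$ for a fixed real $x$. Then $(\alpha(N-B)-N)/\varsigma$ has bounded second moment, and it is asymptotically normal with mean $-x$ and variance one. Hence
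\begin{align}
\Delta^*(B)=\Delta^*(\infty)+\varsigma\big(\phi(x)-x\Phi(-x)\big)+o(\sqrt k).
\end{align}

When $j=1/r+1/(2q)$ is an integer, the walk in (\ref{mdef}) is integer valued and rises by unit steps. Its maximum is then geometric, and $m(r)=\zeta/(1-\zeta)$, where $\zeta\in[0,1)$ solves $\zeta=1-r+r\zeta^j$.

For $p=0.2$ and $\delta=0.3$, one of the settings of \cite{baknina}, we have $j=5$ for $r=s$. This gives $\Delta^*(\infty)=5k-0.432\ldots+o(1)$. In comparison, best-effort has AoI at least $10.7k$ for large $k$, and rateless save-and-transmit has AoI at least $5k+3.3\sqrt k$. The critical size is $\bar B=8k/7$, so a battery of $1.15k$ units already matches an infinite one up to $o(1)$.

For $p=\delta=1/2$, the critical size is $\bar B=k$, and both constants are of this form. Rounded to two decimals, the minimum AoI is $6k-2B-3.54+o(1)$ for $B\le(1-\gamma)k$, and $4k-1.19+o(1)$ for $B\ge(1+\gamma)k$.

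\end{document}
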